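# REDUCED POLYGRAPHS THAT CHARACTERISE TERMINATION OF LEFT-LINEAR TERM REWRITING SYSTEMS

Claude

*Autonomous unpublished manuscript*

***Abstract –*** *Guiraud proved that a weakly orthogonal constructor system terminates when its polygraphic program does, and suggested that local confluence might replace weak orthogonality. We prove this for all left-linear overlay systems, with a smaller polygraph. It is a case of a criterion for arbitrary left-linear systems, in which these hypotheses concern only a chosen, possibly empty, set of sorts. For a left-linear system with finitely many rules, we identify the restriction of term rewriting whose termination and derivation lengths each of our reduced translations measures. For the polygraphic program of a constructor system, confluent or not, it is innermost rewriting. Finally, we give conditions on cartesian polygraphic interpretations with well-ordered heats that imply termination without any confluence or linearity hypothesis. Every terminating system with finitely many rules has an interpretation satisfying them.*

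## 1 Introduction

A term rewriting system (TRS) copies, exchanges and discards subterms without saying so. Burroni's polygraphs [5] make these operations visible. In Lafont's translation [14], a term becomes a circuit, a rule becomes a *computation 3-cell*, and additional *structure 3-cells* push gates through duplicators, crossings and erasers. Guiraud proved that a left-linear TRS terminates if and only if its translation does, and introduced polygraphic interpretations to establish the latter property [8].

The structure 3-cells are the obstacle to this method, since natural interpretations often fail to orient them. Guiraud showed in [9] that many can be removed. His result for first-order functional programs [9, theorem 3.3.2] reads as follows: a left-linear, weakly orthogonal constructor system terminates if its computation 3-cells terminate together with the structure 3-cells of its constructors. This smaller polygraph is called the *polygraphic program*. Its complexity analysis was developed by Bonfante and Guiraud [4].

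Two examples show the limits of that theorem. The first is an addition that may recurse on either argument:

$$A(0,y)\to y,\quad A(x,0)\to x,\quad A(s(x),y)\to s(A(x,y)),\quad A(x,s(y))\to s(A(x,y)).$$

It is locally confluent but not weakly orthogonal. Remark 3.3.4 of [9] suggests that local confluence could be enough. For the second example, we add a sort of lists and a function that doubles the entries of an arbitrary sublist:

$$R(\mathrm{nil})\to\mathrm{nil},\quad R(\mathrm{cons}(x,z))\to R(z),\quad R(\mathrm{cons}(x,z))\to\mathrm{cons}(A(x,x),R(z)).$$

This system is neither confluent nor right-linear. As observed in [9], the polygraphic program of a non-confluent system can terminate when the system does not. One would like to know what its termination means in that case.

On terms, innermost termination implies termination for locally confluent overlay systems, by Gramlich's theorem [7], and for right-linear overlay systems [15, 18]. Van de Pol and Zantema showed that innermost rewriting can be relaxed on variables that are not duplicated, without affecting termination [17]. On graphs, Plump characterised termination by forward closures [16]. Step-by-step simulations of terms by graphs were given by Dal Lago and Martini for orthogonal constructor systems [6], and by Avanzini and Moser for full rewriting, when sharing can be undone [2]. In a reduced polygraph, only some gates can be copied, and computations may continue in discarded parts of the circuit. We need to compare all of its reductions with those of a possibly non-confluent TRS.

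Section 2 recalls the necessary notions and defines the translations in which only the operations of a set $D$ can be copied. This set must contain the *pattern operations*, those that occur below the root of a left-hand side. No erasure 3-cell is required. Section 3 contains the results.

- Theorem 3.1.6 concerns left-linear systems with finitely many rules. Such a translation terminates exactly when an explicit restriction $\to_D$ of term rewriting does, and the greatest numbers of computation steps then agree.
- Theorem 3.2.2, our main result, gives sets $D$ for which the translation of a left-linear TRS terminates exactly when the TRS does. For locally confluent overlay systems, the pattern operations suffice. This proves the statement suggested in [9]. The theorem also covers the second example.
- Theorem 3.3.1 shows that the polygraphic program of a left-linear constructor system with finitely many rules terminates if and only if the system is innermost terminating.
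- Theorem 3.4.1 concerns cartesian interpretations with descending currents and well-ordered heats. It gives a termination criterion for arbitrary TRSs, left-linear or not, which is complete when there are finitely many rules. Remark 3.4.4 shows that theorem 3.4.3 of [9], a criterion of the same kind, does not hold as stated.

## 2 Term rewriting systems, polygraphs and translations

### 2.1 Term rewriting systems

We follow [3] for basic notions. A TRS $\Sigma$ is many-sorted. In a rule $l\to r$, the term $l$ is not a variable and contains all the variables of $r$. We write $t|_p$ for the subterm of $t$ at position $p$, and $|t|_x$ for the number of occurrences of the variable $x$ in $t$. A step is *innermost* when the proper subterms of its redex are normal forms.

We denote by $\Pi$ the set of *pattern operations*: those that occur at a non-root position of some left-hand side. A *constructor* is an operation that is the root of no left-hand side. The TRS is a *constructor system* when $\Pi$ consists of constructors. It is an *overlay system* when no left-hand side unifies, after renaming, with a proper non-variable subterm of a left-hand side. Constructor systems are overlay systems.

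We shall use the standard observation behind dependency pairs.

**Lemma 2.1.1 ([1]).** *If $\Sigma$ does not terminate, there are terms $t_i$, rules $l_i\to r_i$, substitutions $\sigma_i$ and non-variable subterms $v_i$ of $r_i$, for $i\in\mathbb N$, such that:*

1. *$t_i$ reduces to $l_i\sigma_i$ by steps below the root, and $t_{i+1}=v_i\sigma_i$;*
2. *all the proper subterms of $t_i$ and of $l_i\sigma_i$ terminate.*

*Proof.* Let $t_0$ be a non-terminating term whose proper subterms terminate. An infinite reduction from $t_0$ has a first root step $l_0\sigma_0\to r_0\sigma_0$. The arguments of $l_0\sigma_0$ are reducts of those of $t_0$, so they terminate. Let $t_1$ be a minimal non-terminating subterm of $r_0\sigma_0$. It lies in no $\sigma_0(x)$, hence has the form $v_0\sigma_0$. We repeat the construction from $t_1$. ∎

### 2.2 Polygraphs

As in [9], *polygraph* means monoidal 3-polygraph. Its *1-cells* are sorts of wires and its *2-cells* are gates. Its *2-paths* are the morphisms of the free strict monoidal category they generate. We picture them as planar circuits with inputs at the top, and write $\star_0$ and $\star_1$ for parallel and sequential composition. A *3-cell* is a rule $s\Rrightarrow t$ between parallel 2-paths, called its 2-source and 2-target. We say that $s$ is a *factor* of

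$$f\star_1(u\star_0s\star_0v)\star_1g,$$

where $u$ and $v$ are families of wires. A reduction step replaces this factor by $t$. An occurrence of a 2-cell is *plugged into* another when one of its output wires is an input wire of the other.

The next lemma shows that planarity does not obstruct the reductions we need.

**Lemma 2.2.1.** *Let $s$ be a 2-path made of one 2-cell $B$ and of 2-cells with a single output, each plugged into another 2-cell of $s$. If a 2-path $f$ contains distinct occurrences of these 2-cells, plugged together as in $s$, then they form a factor of $f$ equal to $s$.*

*Proof.* Write $f$ as a sequence of layers, each containing one 2-cell. Let $E$ be a 2-cell with a single output. If the 2-cell of the next layer does not consume this output, it lies entirely to the left or entirely to the right of that wire. The exchange law then moves $E$ down by one layer.

We start from the factor $B$. Assume that $f=f'\star_1(u\star_0s'\star_0v)\star_1f''$, where $s'$ is the part of $s$ gathered so far. If $s'\neq s$, one of the remaining occurrences $E$ is plugged into $s'$. It lies in $f'$, and no 2-cell of $f'$ consumes its output. We move it to the last layer of $f'$ and incorporate it into $s'$. We conclude by induction. ∎

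### 2.3 The standard translation and its reductions

The *standard translation* $\mathcal P(\Sigma)$ [14, 8] has the sorts of $\Sigma$ as 1-cells. Its 2-cells are the operations of $\Sigma$ and the *structure 2-cells*, namely the crossings, duplicators and erasers

$$\tau_{\xi,\zeta}:\xi\zeta\Rightarrow\zeta\xi,\qquad \delta_\xi:\xi\Rightarrow\xi\xi,\qquad \varepsilon_\xi:\xi\Rightarrow *.$$

Let $\vec x$ be a list of distinct variables containing those of a term $u$. The translation of $u$ is $u_{\vec x}=c\star_1d$. Here $d$ is the tree of $u$, with one input for each occurrence of a variable, and $c$ is a circuit of structure 2-cells that brings each variable to its occurrences. The circuit $c$ is in normal form, so its erasers apply only to its own inputs. In particular, a variable with $k\geq1$ occurrences meets exactly $k-1$ duplicators.

A rule $l\to r$ gives the *computation 3-cell* $l_{\vec x}\Rrightarrow r_{\vec x}$, where $\vec x$ lists the variables of $l$ from left to right. When $l$ is linear, $l_{\vec x}$ is just its tree. A step using such a 3-cell is a *computation step*.

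There are two families of structure 3-cells. The family $\Delta_3^1$ normalises circuits of structure 2-cells and will not be used. The family $\Delta_3^2$ contains, for each operation $\varphi:w\Rightarrow\xi$, two *permutation 3-cells* for each sort $\zeta$,

$$(\varphi\star_0\zeta)\star_1\tau_{\xi,\zeta}\Rrightarrow\tau_{w,\zeta}\star_1(\zeta\star_0\varphi),\qquad(\zeta\star_0\varphi)\star_1\tau_{\zeta,\xi}\Rrightarrow\tau_{\zeta,w}\star_1(\varphi\star_0\zeta),$$

together with a *duplication 3-cell* and an *erasure 3-cell*,

$$\varphi\star_1\delta_\xi\Rrightarrow\delta_w\star_1(\varphi\star_0\varphi),\qquad\varphi\star_1\varepsilon_\xi\Rrightarrow\varepsilon_w.$$

The 2-paths $\tau_{w,\zeta}$ and $\tau_{\zeta,w}$ consist of crossings, and $\varepsilon_w$ of erasers. The 2-path $\delta_w$ duplicates each input once, then uses crossings to separate the two copies of $w$.

**Theorem 2.3.1 ([8]; see [9, 2.3.1 and 2.3.2]).** *The family $\Delta_3^2$ terminates. If $\Sigma$ is left-linear and terminates, then $\mathcal P(\Sigma)$ terminates.*

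**Definition 2.3.2.** Let $D$ be a set of operations containing $\Pi$. The polygraph $\mathcal P_D(\Sigma)$ is obtained from $\mathcal P(\Sigma)$ by keeping only the computation 3-cells and the permutation and duplication 3-cells of the operations in $D$. A *$D$-translation* of $\Sigma$ is $\mathcal P_D(\Sigma)$ extended with any family, possibly empty, of permutation or erasure 3-cells.

The polygraphic program of a left-linear constructor system is the $D$-translation in which $D$ is the set of constructors and their erasure 3-cells are added.

### 2.4 Cartesian interpretations

We use the interpretations of [8] with descending currents only, and we let the set of currents depend on the sort. For each sort $\xi$, let $X_\xi$ be a non-empty ordered set. Let $M$ be a commutative monoid with a well-order for which addition is strictly monotone. Examples are $\mathbb N$ and the finite multisets over a well-ordered set. In such a monoid, $a+c\geq b+c$ implies $a\geq b$. Also, $0$ is the least element, since $a<0$ would give $a>2a>3a>\cdots$.

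An *interpretation* gives each 2-cell $\varphi$ two monotone maps of its input currents: its output currents $\varphi_*$ and its *heat* $[\varphi]$, with values in $M$. On a 2-path, currents are propagated downwards and heats are added. Following [4], we call it *cartesian* when $\delta_*(x)=(x,x)$ and $\tau_*(x,y)=(y,x)$. We do not include any condition on 3-cells in this definition.

## 3 Termination of reduced polygraphic translations

In subsections 3.1 to 3.3, the TRS $\Sigma$ is left-linear and $D$ is a set of operations containing $\Pi$.

### 3.1 The general case

An operation outside $D$ cannot pass through a duplicator, so its computation is shared by all the copies. On terms, we express this by requiring that the computation be finished before the copy is made. This adapts the idea of constraining only duplicated variables [17].

**Definition 3.1.1.** A term is a *$D$-value* when each of its subterms whose root is an operation outside $D$ is a normal form. A step $C[l\sigma]\to C[r\sigma]$ is a *$D$-step*, written $\to_D$, when $\sigma(x)$ is a $D$-value for every $x$ with $|r|_x\geq2$. A *$D$-reduction* is a possibly empty sequence of $D$-steps.

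The relation $\to_D$ is closed under contexts and contains all innermost steps. When $D$ contains every operation, it is ordinary rewriting.

We first lift $D$-steps to circuits. Let $f$ be a 2-path with one output, whose inputs are labelled by variables. Propagating terms downwards, with the usual meaning of the structure 2-cells, gives a term $\lfloor f\rfloor$ on the output.

A position of $\lfloor f\rfloor$ determines an upward path in $f$. This path follows the wires through crossings and duplicators, and takes the prescribed input at each operation. If the position holds an operation, the path ends at an occurrence of that operation, which we call the *carrier* of the position. Positions with the same carrier hold the same subterm.

We call $f$ *safe* when the following holds: if two distinct positions have the same carrier, and this carrier is an operation outside $D$, then their subterm is a normal form. This is a variant of the invariant of [6], where only constructor terms are shared. Each $u_{\vec x}$ is safe, since distinct positions have distinct carriers there.

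**Lemma 3.1.2.** *If $f$ is safe and $\lfloor f\rfloor\to_Dt'$, then $f$ reduces in $\mathcal P_D(\Sigma)$, with exactly one computation step, to a safe 2-path $f'$ such that $\lfloor f'\rfloor=t'$.*

*Proof.* Put $t=\lfloor f\rfloor$. A permutation step changes neither $t$ nor the positions carried by each operation. A duplication step only distributes the positions of one carrier between its two copies. Both preserve safety.

By theorem 2.3.1, we may therefore assume that no structure 3-cell of $\mathcal P_D(\Sigma)$ applies to $f$. By lemma 2.2.1, no operation of $D$ is then plugged into a crossing or a duplicator. Hence:

**(a)** If a position $pi$ of $t$ holds an operation of $D$, its carrier is plugged into the $i$-th input of the carrier of $p$.

We deduce:

**(b)** If two distinct positions $p$ and $q$ have the same carrier, then $t|_p$ is a normal form.

We prove (b) by induction on the length of $p$. If the carrier is outside $D$, this is safety. Assume that it is in $D$. Neither position is the root, because $t|_p=t|_q$. Write $p=p'i$ and $q=q'j$. The carrier has a single output, so (a) shows that $i=j$ and that $p'$ and $q'$ have the same carrier. Since $p'\neq q'$, the term $t|_{p'}$ is normal, and so is $t|_p$.

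Now let $t|_p=l\sigma$ be the redex of the given step, with rule $l\to r$. By (b), the carrier $B$ of $p$ carries no other position. Since $\Pi\subseteq D$, property (a) shows that the carriers of the operations of $l$ are plugged together as in the tree of $l$. They are distinct, because the unique downward path from each of them to $B$ determines its position in $l$. By lemma 2.2.1 and left-linearity, the computation 3-cell of $l\to r$ applies there.

Let $f'$ be the result. The replaced factor is entered from the output of $f$ only at position $p$, so $\lfloor f'\rfloor=t'$.

It remains to check that $f'$ is safe. Each operation of the tree of $r$ carries a single position. Any other operation position $q'$ of $t'$ descends from a position $q$ of $t$ and has the same carrier as $q$. Let $q_1'\neq q_2'$ have a common carrier outside $D$, and let $q_1,q_2$ be their ancestors.

- If $q_1\neq q_2$, then $t|_{q_1}$ is normal by (b). Thus $q_1$ is not above $p$, and $t'|_{q_1'}=t|_{q_1}$ is normal.
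- If $q_1=q_2$, the two positions lie in two copies of some $\sigma(x)$ with $|r|_x\geq2$. This term is a $D$-value, so $t'|_{q_1'}$ is normal. ∎

The term $\lfloor f\rfloor$ is not enough for the converse, since it ignores the computations made above erasers. We replace it by a relational semantics that counts them. As in call-time choice [12], a duplicator receives one outcome of the computation above it.

**Definition 3.1.3.** A *run* of a 2-path labels each wire with a term of its sort, subject to the following conditions and choices.

- At an operation $\varphi$ with inputs $\vec a$ and output $b$, a $D$-reduction from $\varphi(\vec a)$ to $b$ is chosen.
- At a duplicator with input $a$ and outputs $b,b'$, the term $a$ is a $D$-value, and $D$-reductions from $a$ to $b$ and from $a$ to $b'$ are chosen.
- A crossing exchanges its two labels. An eraser imposes no condition.

The *weight* of the run is the total length of the chosen reductions.

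Runs depend only on the wiring, so they are well defined on 2-paths. A run of a composite is a pair of runs that agree on the common wires, and weights add.

**Lemma 3.1.4.** *Consider a run of $u_{\vec x}$ of weight $k$, with inputs $\sigma(\vec x)$ and output $b$. Then there is a $D$-reduction of length at least $k$ from $u\sigma$ to $b$. Moreover, $\sigma(x)$ is a $D$-value whenever $|u|_x\geq2$.*

*Proof.* Write $u_{\vec x}=c\star_1d$ as in 2.3. Each occurrence of a variable $x$ in $u$ gives a path through $c$, from the input $x$ to an input of $d$. The reductions chosen at the duplicators along this path compose into a $D$-reduction from $\sigma(x)$ to the label of that input.

We perform all these reductions in $u\sigma$, each at its own occurrence. Since erasers apply only to inputs of $c$, every output of a duplicator lies on at least one of the paths. The number of steps made so far is therefore at least the weight of the run on $c$. We then perform the reductions chosen in $d$, from the leaves to the root, and reach $b$.

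If $|u|_x\geq2$, the wire of $x$ meets a duplicator. The first one receives $\sigma(x)$, which is thus a $D$-value. ∎

**Lemma 3.1.5.** *Let $f\Rrightarrow g$ be a step in a $D$-translation. For each run of $g$ of weight $k$, there is a run of $f$ with the same inputs and outputs and of weight at least $k$. For a computation step, the weight can be taken to be at least $k+1$.*

*Proof.* Since runs compose, it suffices to treat the 3-cells themselves.

*Computation.* Take a run of $r_{\vec x}$ with inputs $\sigma(\vec x)$, output $b$ and weight $k$. By lemma 3.1.4, the step $l\sigma\to r\sigma$ is a $D$-step, and $r\sigma$ reduces to $b$ in at least $k$ further $D$-steps. In the tree $l_{\vec x}$, we choose this reduction from $l\sigma$ to $b$ at the root, and the empty reduction at every other operation.

*Duplication of $\varphi\in D$.* In a run of $\delta_w\star_1(\varphi\star_0\varphi)$ with outputs $b,b'$, the inputs $\vec a$ are $D$-values. Since $\varphi\in D$, so is $\varphi(\vec a)$. The reductions chosen for the first copies of the inputs, followed by the one chosen at the first $\varphi$, give a $D$-reduction from $\varphi(\vec a)$ to $b$. The remaining ones give a $D$-reduction from $\varphi(\vec a)$ to $b'$. The two lengths add up to $k$. In $\varphi\star_1\delta_\xi$, we choose these two reductions at the duplicator and the empty one at $\varphi$.

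*Permutation.* On both sides, a run consists of one $D$-reduction from $\varphi(\vec a)$ and an unchanged label on the other wire.

*Erasure.* A run of $\varepsilon_w$ has weight $0$. In $\varphi\star_1\varepsilon_\xi$, we choose any $D$-reduction at $\varphi$. ∎

**Theorem 3.1.6.** *Let $\Sigma$ be left-linear, let $\Pi\subseteq D$, and let $\mathcal Q$ be a $D$-translation of $\Sigma$.*

1. *If $\mathcal Q$ terminates, then $\to_D$ terminates.*
2. *If $\Sigma$ has finitely many rules and $\to_D$ terminates, then $\mathcal Q$ terminates. In that case, for every term $u$, the greatest number of computation steps in a reduction from $u_{\vec x}$ equals the greatest length of a $D$-reduction from $u$.*

*Proof.* By lemma 3.1.2, any finite or infinite $D$-reduction from $u$ lifts to a reduction from $u_{\vec x}$ with as many computation steps. This gives the first point and one inequality of the second.

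Under the hypotheses of the second point, each term has finitely many $D$-reductions, by König's lemma. Hence a 2-path has finitely many runs with given inputs. If the inputs are variables, it has at least one run: we choose an innermost normalisation at each operation and empty reductions at the duplicators. All labels are then normal forms, hence $D$-values.

Let $f$ be any 2-path, with inputs labelled by variables. Assume that it reduces to $g$ with $n$ computation steps. Starting from a run of $g$ and applying lemma 3.1.5 backwards, we get a run of $f$ of weight at least $n$. So $n$ is bounded in terms of $f$. Since $\Delta_3^2$ terminates, so does $\mathcal Q$.

When $f=u_{\vec x}$, lemma 3.1.4 turns this run into a $D$-reduction from $u$ of length at least $n$. This is the other inequality. ∎

### 3.2 The case of determinate sorts

We now choose $D$ so that termination of $\to_D$ implies that of $\Sigma$.

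**Definition 3.2.1.** A set of sorts is *closed* when, with the output sort of an operation, it contains all its input sorts. The *copied sorts* form the least closed set containing the sort of every variable that is repeated in a right-hand side. A closed set $T$ is *determinate* when:

1. no left-hand side whose sort is in $T$ unifies, after renaming, with a proper non-variable subterm of a left-hand side of $\Sigma$;
2. rewriting is locally confluent on the terms whose sort is in $T$.

The empty set is always determinate. The set of all sorts is determinate exactly when $\Sigma$ is a locally confluent overlay system.

**Theorem 3.2.2.** *Let $\Sigma$ be a left-linear TRS and $T$ a determinate set of sorts. Let $D$ contain $\Pi$ and every operation whose output sort is copied and lies outside $T$. Then, for any $D$-translation $\mathcal Q$, the TRS $\Sigma$ terminates if and only if $\mathcal Q$ does.*

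*Proof.* If $\Sigma$ terminates, so does $\mathcal Q$, by theorem 2.3.1. Assume that $\Sigma$ does not terminate. By the first point of theorem 3.1.6, it suffices to build an infinite $D$-reduction. We use Gramlich's technique of normalising terminating subterms [7], restricted to the sorts of $T$.

By Newman's lemma, a terminating term whose sort is in $T$ has a unique normal form. For a terminating term $s$, we define $N(s)$ to be this normal form if the sort of $s$ is in $T$. Otherwise, we put

$$N(x)=x,\qquad N(\varphi(s_1,\dots,s_n))=\varphi(N(s_1),\dots,N(s_n)).$$

Thus $s$ reduces to $N(s)$, and every subterm of $N(s)$ whose sort is in $T$ is normal. For a substitution $\sigma$, we put $\hat\sigma(x)=N(\sigma(x))$ whenever $\sigma(x)$ terminates. We establish four facts.

**(a)** *If $u$ is a proper subterm of a left-hand side and $u\sigma$ terminates, then $N(u\sigma)=u\hat\sigma$.*

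We use induction on $u$. The claim is clear for a variable, and follows from the induction hypothesis when the sort of $u$ is outside $T$. If this sort is in $T$, so are the sorts of all the subterms of $u$. The terms $\hat\sigma(x)$, for $x$ in $u$, are then normal. By the first condition on $T$, the term $u\hat\sigma$ has no redex at an operation of $u$. It is therefore a normal reduct of $u\sigma$, and equals $N(u\sigma)$.

**(b)** *If $v\sigma$ terminates, then $v\hat\sigma\to_D^*N(v\sigma)$.*

We use induction on $v$. Again, only the case of a sort in $T$ needs an argument. In that case $v\hat\sigma$ is a reduct of $v\sigma$, so an innermost normalisation takes it to $N(v\sigma)$.

**(c)** *If $l\to r$ is a rule and $\sigma(x)$ terminates for every $x$ in $l$, then $l\hat\sigma\to_Dr\hat\sigma$.*

Let $|r|_x\geq2$. Every subterm of $\hat\sigma(x)$ has a copied sort. If its root is an operation outside $D$, this sort is in $T$ by the choice of $D$, so the subterm is normal. Hence $\hat\sigma(x)$ is a $D$-value.

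**(d)** *If $s$ terminates and $s\to s'$, then $N(s)\to_D^*N(s')$.*

If the sort of $s$ is in $T$, the two terms are equal. Otherwise, a step below the root is handled by induction on $s$. For a root step $l\sigma\to r\sigma$, facts (a), (c) and (b) give

$$N(l\sigma)=l\hat\sigma\to_Dr\hat\sigma\to_D^*N(r\sigma).$$

We now take the sequence of lemma 2.1.1. Let $w_i$ be obtained from $t_i$ by applying $N$ to each of its arguments. Applying (d) and (a) to these arguments, and then (c), we get

$$w_i\to_D^*l_i\hat\sigma_i\to_Dr_i\hat\sigma_i.$$

The last term contains $v_i\hat\sigma_i$. By (b), applied to the arguments of $v_i$, we have $v_i\hat\sigma_i\to_D^*w_{i+1}$. So $w_i\to_D^+C_i[w_{i+1}]$ for some context $C_i$. Since $\to_D$ is closed under contexts, it does not terminate. ∎

Taking all the sorts for $T$ gives the following strengthening of [9, theorem 3.3.2].

**Corollary 3.2.3.** *A left-linear, locally confluent overlay system $\Sigma$ terminates if and only if $\mathcal P_\Pi(\Sigma)$ does. A left-linear, locally confluent constructor system terminates if and only if its polygraphic program does.*

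**Example 3.2.4.** The critical pairs of the addition in the introduction are joinable. For instance, both reducts of $A(s(x),s(y))$ reduce to $s(s(A(x,y)))$. So the corollary applies.

After the function $R$ is added, the sort of natural numbers is the only copied sort, and it forms a determinate set. Theorem 3.2.2 applies with $D=\{0,s,\mathrm{nil},\mathrm{cons}\}$. No structure 3-cell is needed for $A$ or $R$, although the system is duplicating and not confluent.

**Remark 3.2.5.** With $T=\emptyset$, the theorem sharpens [9, theorem 3.1.2]: erasure 3-cells are never needed for a left-linear TRS.

One can also remove the 3-cells that are never reached. Let $U$ be a set of structure 2-cells containing those of the computation 3-cells. Assume that, whenever a member of $U$ occurs in the 2-source of a 3-cell of $\mathcal P_D(\Sigma)$, all the structure 2-cells of its 2-target are in $U$. By left-linearity, renaming variable occurrences apart changes neither redexes nor $D$-values. So an infinite $D$-reduction can be started from a linear term, translated as a tree. Its lifting by lemma 3.1.2 involves only structure 2-cells of $U$, and the 3-cells whose 2-source contains another one can be dropped. The case $U=\emptyset$ recovers the planar linear case [9, theorem 3.2.1].

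**Remark 3.2.6.** Neither condition on $T$ can be omitted. Consider this variant of Toyama's example [19], for which $\Pi=\{a,b\}$:

$$F(a,b,x)\to F(x,x,x),\qquad g\to a,\qquad g\to b.$$

It is a constructor system and $F(a,b,g)$ reduces to itself. Its $\Pi$-values are its normal forms. So a root $\Pi$-step from a term with root $F$ gives a normal form $F(v,v,v)$, and $\to_\Pi$ terminates by induction on terms.

Now add the rules $a\to c$, $b\to c$ and $F(x,y,z)\to c$. The system becomes confluent, since every non-variable term reduces to $c$ and never to a variable. The loop remains. The $\Pi$-values are the variables and $a,b,c$, and none of them reduces to both $a$ and $b$. Hence a $\Pi$-reduction uses the first rule at most once at the root, and $\to_\Pi$ again terminates.

In both cases $\mathcal P_\Pi(\Sigma)$ terminates, by theorem 3.1.6, while $\Sigma$ does not.

### 3.3 The case of constructor systems

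For constructor systems, $\to_D$ can be replaced by a familiar strategy. No hypothesis on critical pairs is needed.

**Theorem 3.3.1.** *Let $\Sigma$ be a left-linear constructor system with finitely many rules. Let $\mathcal Q$ be its polygraphic program or, more generally, a $D$-translation where $D\supseteq\Pi$ consists of constructors. Then $\mathcal Q$ terminates if and only if $\Sigma$ is innermost terminating. In that case, the greatest number of computation steps in a reduction from $u_{\vec x}$ equals the greatest length of an innermost reduction from $u$.*

*Proof.* Innermost reductions are $D$-reductions, so they lift by lemma 3.1.2. This gives one implication and one inequality.

Assume that $\Sigma$ is innermost terminating. Call a run *normal* when its labels are normal forms and its chosen reductions are innermost. Innermost steps are closed under contexts, so the proof of lemma 3.1.4 turns a normal run into an innermost reduction.

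The constructions of lemma 3.1.5 preserve normal runs:

- For a computation 3-cell, the non-root operations of $l$ are constructors. They send normal forms to normal forms, so the new labels are normal and the step $l\sigma\to r\sigma$ is innermost.
- For a duplication 3-cell, the new label $\varphi(\vec a)$ is normal for the same reason, and all the reductions are empty.
- For a permutation 3-cell, the same reduction is used on both sides.
- For an erasure 3-cell, we choose an innermost normalisation of $\varphi(\vec a)$.

A 2-path whose inputs are labelled by variables has at least one normal run, and finitely many by König's lemma. We conclude as in theorem 3.1.6, with normal runs in place of runs. ∎

This determines the scope of Guiraud's theorem. For a left-linear constructor system with finitely many rules, termination of the polygraphic program implies termination of $\Sigma$ precisely when innermost termination of $\Sigma$ does.

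We also obtain a statement about terms alone. For this class of systems, it contains both the locally confluent criterion [7] and the right-linear one [15, 18].

**Corollary 3.3.2.** *Let $\Sigma$ be a left-linear constructor system with finitely many rules, locally confluent on the terms of copied sorts. If $\Sigma$ is innermost terminating, then it terminates.*

*Proof.* The polygraph $\mathcal P_\Pi(\Sigma)$ terminates by theorem 3.3.1. The copied sorts form a determinate set, so theorem 3.2.2 applies with $D=\Pi$. ∎

### 3.4 Conditions on cartesian interpretations

Remark 3.2.6 shows that termination of $\mathcal P_\Pi(\Sigma)$ does not always imply that of $\Sigma$. We now show that a proof of it by a cartesian interpretation does. In this subsection, $\Sigma$ is an arbitrary TRS.

Fix a cartesian interpretation as in 2.4, and write $\kappa=[\delta]$, leaving sorts implicit. Given currents for the variables, a term $u$ has an output current $u_*$. We denote by $H(u)$ the total heat of its operations, structure 2-cells excluded. We put $n^+=\max(n,0)$.

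**Theorem 3.4.1.** *Let $\Sigma$ be a TRS, not necessarily left-linear. Assume that a cartesian interpretation with heats in a well-ordered monoid satisfies, for all currents:*

1. *for every pattern operation $\varphi$,*
$$\kappa(\varphi_*(x_1,\dots,x_n))\geq[\varphi](x_1,\dots,x_n)+\sum_i\kappa(x_i);$$
2. *for every rule $l\to r$,*
$$l_*\geq r_*\qquad\text{and}\qquad H(l)>H(r)+\sum_x(|r|_x-|l|_x)^+\,\kappa(x).$$

*Then $\Sigma$ terminates. Conversely, every terminating TRS with finitely many rules has such an interpretation, with heats in $\mathbb N$ and $[\tau]=[\varepsilon]=0$.*

The proof gives each term a potential besides its current, as in amortised analysis [11] and tuple interpretations [13]. We truncate this potential at the price $\kappa$ of a copy, and then argue as for dependency pairs [1]. The converse uses the term algebra, like the completeness proof for monotone algebras [20].

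*Proof.* Fix a current for each variable. We put $\Phi(x)=0$ for a variable and, for $t=\varphi(t_1,\dots,t_n)$,

$$W(t)=[\varphi]\big((t_1)_*,\dots,(t_n)_*\big)+\sum_i\Phi(t_i),\qquad\Phi(t)=\min\big(W(t),\kappa(t_*)\big).$$

We always have $\Phi(t)\leq\kappa(t_*)$. Hence, by the first condition, $\Phi(t)=W(t)$ when the root of $t$ is in $\Pi$.

Let $l\to r$ be a rule and $\sigma$ a substitution. We evaluate $H$ at the currents $\sigma(x)_*$. The non-root operations of $l$ are in $\Pi$, so

$$W(l\sigma)=H(l)+\sum_x|l|_x\,\Phi(\sigma(x)).$$

Put $E=H(r)+\sum_x|r|_x\,\Phi(\sigma(x))$. The second condition gives

$$E\leq H(r)+\sum_x(|r|_x-|l|_x)^+\kappa(\sigma(x)_*)+\sum_x|l|_x\,\Phi(\sigma(x))<W(l\sigma).$$

Since $\Phi\leq W$, induction on a subterm $v$ of $r$ shows that $H(v)+\sum_x|v|_x\,\Phi(\sigma(x))$ bounds $\Phi(v\sigma)$, and also $W(v\sigma)$ when $v$ is not a variable. This bound is at most $E$. Therefore

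$$\Phi(r\sigma)<W(l\sigma),\qquad W(v\sigma)<W(l\sigma)\ \text{ for every non-variable subterm } v \text{ of } r.\tag{$*$}$$

We also have $\Phi(r\sigma)\leq\kappa((r\sigma)_*)\leq\kappa((l\sigma)_*)$. Together with $(*)$, this yields $\Phi(r\sigma)\leq\Phi(l\sigma)$.

By monotonicity and induction on contexts, every step $t\to t'$ satisfies $t_*\geq t'_*$ and $\Phi(t)\geq\Phi(t')$. A step below the root thus satisfies $W(t)\geq W(t')$. If $\Sigma$ did not terminate, lemma 2.1.1 and $(*)$ would give

$$W(t_i)\geq W(l_i\sigma_i)>W(t_{i+1})$$

for all $i$. This is impossible in $M$.

Conversely, let $\Sigma$ terminate and have finitely many rules. The union of $\to$ and of the proper subterm relation is terminating and finitely branching. Let $\rho(t)\in\mathbb N$ be the greatest length of a sequence from $t$ for this union. Let $K$ be an integer greater than twice the number of symbols in any side of any rule.

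We take for $X_\xi$ the terms of sort $\xi$, with $t\geq t'$ when $t\to^*t'$. This is an order, by termination. We put

$$\varphi_*(\vec a)=\varphi(\vec a),\qquad[\varphi](\vec a)=K^{\rho(\varphi(\vec a))},\qquad\kappa(a)=2K^{\rho(a)}.$$

These maps are monotone. The first condition holds because $\rho(a_i)<\rho(\varphi(\vec a))$ and a pattern operation has arity at most $K/2$.

For the second condition, a choice of currents is a substitution $\sigma$, and $l\sigma\geq r\sigma$. Every subterm $t$ of $r\sigma$ satisfies $\rho(t)<\rho(l\sigma)$. So each symbol of $r$ contributes at most $2K^{\rho(l\sigma)-1}$ to the right-hand side of the heat inequality. The total is less than $K^{\rho(l\sigma)}$, which is at most $H(l)$. ∎

**Corollary 3.4.2.** *Let $\Sigma$ be left-linear. Assume that a cartesian interpretation with well-ordered heats satisfies $s_*\geq t_*$ and $[s]>[t]$ on every computation 3-cell $s\Rrightarrow t$, and $[s]\geq[t]$ on the duplication 3-cells of the pattern operations. Then $\Sigma$ terminates. The converse holds when $\Sigma$ has finitely many rules.*

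*Proof.* We drop the heats of crossings and erasers, which occur only in 2-targets. The duplication 3-cell of $\varphi$ then gives

$$[\varphi](\vec x)+\kappa(\varphi_*(\vec x))\geq\sum_i\kappa(x_i)+2[\varphi](\vec x).$$

After cancellation, this is the first condition of the theorem. A computation 3-cell gives the second one, since its 2-source has heat $H(l)$ and its 2-target has $(|r|_x-1)^+$ duplicators on each variable $x$. When $[\tau]=[\varepsilon]=0$, these implications are equivalences, which proves the converse. ∎

In particular, the polygraphic program of the first system in remark 3.2.6 terminates, but no such interpretation proves it.

**Example 3.4.3.** Consider the division program of [9]:

$$\mathrm{sub}(0,y)\to0,\quad\mathrm{sub}(x,0)\to x,\quad\mathrm{sub}(s(x),s(y))\to\mathrm{sub}(x,y),$$
$$\mathrm{div}(0,y)\to0,\quad\mathrm{div}(s(x),y)\to s(\mathrm{div}(\mathrm{sub}(x,y),y)).$$

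We add the rules $\mathrm{sub}(x,x)\to0$, $\mathrm{or}(x,y)\to x$ and $\mathrm{or}(x,y)\to y$. The result is duplicating, not confluent and not left-linear.

With positive integers as currents, we keep the values of [9, example 2.3.3]:

$$0_*=1,\quad s_*(i)=i+2,\quad\mathrm{sub}_*(i,j)=\mathrm{div}_*(i,j)=i,\quad[\mathrm{sub}](i,j)=j,\quad[\mathrm{div}](i,j)=ij.$$

We put $\mathrm{or}_*=\max$ and $[\mathrm{or}]=1$, and take all other heats to be zero. The first condition of theorem 3.4.1 is then trivial, and the second is checked rule by rule. For the recursive rule of division, it reads $(i+2)j>ij+j$. So the system terminates.

**Remark 3.4.4.** The first condition of theorem 3.4.1 cannot be omitted, even for one orthogonal rule. The rule $F(a,x)\to F(x,x)$ loops on $F(a,a)$. Take currents in $\mathbb N$, heats in the finite multisets over $\mathbb N$, zero heat on the structure 2-cells, and

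$$a_*=1,\quad[a]=\{0\},\quad F_*(i,j)=\max(i,j)+2,\quad[F](i,j)=\{\max(i,j)+1\}.$$

The computation 3-cell decreases, since $\max(1,j)+2\geq j+2$ and $\{0,\max(1,j)+1\}>\{j+1\}$.

This cartesian interpretation also satisfies $\varphi_*(\vec x)\geq x_i$, $\{\varphi_*(\vec x)\}>[\varphi](\vec x)$ and $[\varphi](\vec x)>\{x_i\}$, for each operation $\varphi$ and each argument $i$. These are the remaining hypotheses of [9, theorem 3.4.3], which therefore does not hold as stated. The decrease of the rule comes from the heat of $a$, and the copy restores it. None of our proofs uses that theorem.

## 4 Conclusion

For left-linear systems with finitely many rules, each $D$-translation measures exactly the termination and the derivation lengths of $\to_D$. For the polygraphic programs of constructor systems, these are the ones of innermost rewriting. Guiraud's theorem extends to left-linear, locally confluent overlay systems, and its hypotheses are needed only on the copied sorts.

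Two questions remain. Theorem 3.4.1 assumes cartesian, descending currents and totally ordered heats. We do not know whether an arbitrary interpretation of a polygraphic program, in the sense of [8], can exist for a non-terminating TRS. Also, the runs of 3.1 interpret circuits by weighted relations, which can correlate the two outputs of a duplicator. Finitely described classes of such relations might give a practical method for the programs that cartesian interpretations miss, and should be compared with the derivations of Guiraud and Malbos [10].

## References

[1] T. Arts and J. Giesl, *Termination of term rewriting using dependency pairs*, Theoretical Computer Science **236** (2000), 133–178.

[2] M. Avanzini and G. Moser, *Efficient implementation of rewriting revisited*, technical report, 2010, arXiv:1001.5404.

[3] F. Baader and T. Nipkow, *Term rewriting and all that*, Cambridge University Press, 1998.

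[4] G. Bonfante and Y. Guiraud, *Polygraphic programs and polynomial-time functions*, Logical Methods in Computer Science **5** (2009), no. 2, arXiv:cs/0701032.

[5] A. Burroni, *Higher-dimensional word problems with applications to equational logic*, Theoretical Computer Science **115** (1993), 43–62.

[6] U. Dal Lago and S. Martini, *On constructor rewrite systems and the lambda-calculus (long version)*, 2009, arXiv:0904.4120.

[7] B. Gramlich, *Abstract relations between restricted termination and confluence properties of rewrite systems*, Fundamenta Informaticae **24** (1995), 3–23.

[8] Y. Guiraud, *Termination orders for 3-dimensional rewriting*, Journal of Pure and Applied Algebra **207** (2006), 341–371.

[9] Y. Guiraud, *Polygraphs for termination of left-linear term rewriting systems*, 2007, arXiv:cs/0702040.

[10] Y. Guiraud and P. Malbos, *Higher-dimensional categories with finite derivation type*, Theory and Applications of Categories **22** (2009), 420–478.

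[11] M. Hofmann and G. Moser, *Amortised resource analysis and typed polynomial interpretations (extended version)*, 2014, arXiv:1402.1922.

[12] H. Hussmann, *Nondeterminism in algebraic specifications and algebraic programs*, Birkhäuser, 1993.

[13] C. Kop and D. Vale, *Tuple interpretations for higher-order rewriting*, 2021, arXiv:2105.01112.

[14] Y. Lafont, *Towards an algebraic theory of Boolean circuits*, Journal of Pure and Applied Algebra **184** (2003), 257–310.

[15] N. Nishida, *Termination of innermost-terminating right-linear overlay term rewrite systems*, in Proceedings of the 21st International Workshop on Termination, 2026, arXiv:2607.13065.

[16] D. Plump, *On termination of graph rewriting*, Lecture Notes in Computer Science **1017** (1995), 88–100.

[17] J. van de Pol and H. Zantema, *Generalized innermost rewriting*, Lecture Notes in Computer Science **3467** (2005), 2–16.

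[18] M. Sakai, K. Okamoto and T. Sakabe, *Innermost reductions find all normal forms on right-linear terminating overlay TRSs*, Workshop on Reduction Strategies in Rewriting and Programming, 2003.

[19] Y. Toyama, *Counterexamples to termination for the direct sum of term rewriting systems*, Information Processing Letters **25** (1987), 141–143.

[20] H. Zantema, *Termination of term rewriting: interpretation and type elimination*, Journal of Symbolic Computation **17** (1994), 23–50.
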